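\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}[mytheo]{Lemma}
\newtheorem{myprop}[mytheo]{Proposition}
\newtheorem{mycor}[mytheo]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Locality of the spectral norm]{Locality and Sharp Tail Bounds for the Spectral Norm of Random Matrices with Symmetrically Distributed Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be an $n\times n$ symmetric random matrix with independent, symmetrically distributed entries, and let $M_\ell=\max_k|X^\ell e_k|^{1/\ell}\le\Vert X\Vert$. Without any moment or structural assumption, we prove that
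\[
\PP\{\Vert X\Vert>(1+\eps)t\}\le(1+\eps)\PP\{M_\ell>t\}+n\exp(-e^{\eps\ell/10})
\]
for all $t>0$ and $\ell\ge\ell_0(\eps)$. Thus walks of length $O_\eps(\log\log n)$ determine the norm within a factor $1+\eps$, and this order in $n$ is optimal. For Gaussian scale mixtures, including Gaussian and two-sided exponential entries, the last term can be dropped if $M_\ell$ is also maximized over principal submatrices. This is a dimension-free form of the theorem of Lata{\l}a, van Handel and Youssef with constants arbitrarily close to one.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

The norm of a random matrix with independent but non-identically distributed entries can be large for many reasons. It may sit at the edge of the bulk of the spectrum. It may also come from one large entry, a heavy row, an unusual block, or a combination of these. The nonasymptotic theory looks for estimates that cover all these cases at once.

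Consider first a symmetric matrix with $X_{ij}=b_{ij}g_{ij}$, where $b_{ij}\ge0$ and $\{g_{ij}:i\le j\}$ are independent standard Gaussian variables. Bandeira and van Handel \cite{BvH} showed that
\[
\E\Vert X\Vert\le(2+\eps)\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+C(\eps)\max_{i,j}b_{ij}\sqrt{\log n}.
\]
Lata{\l}a, van Handel and Youssef \cite[Corollary 1.4]{LvHY} then proved the dimension-free comparison
\begin{equation}\label{lvhy}
\PP\{\Vert X\Vert\ge t\}\le C\,\PP\Big\{\max_k|Xe_k|\ge t/C\Big\},
\end{equation}
where $|\cdot|$ is the Euclidean norm and $e_1,\dots,e_n$ is the standard basis. So the norm has the order of the longest row. Seginer \cite{Seg} had obtained this conclusion in expectation for centered i.i.d.\ entries, and had shown that it fails for weighted random signs. For random signs, and for centered entries with regularly growing moments, the order of $\E\Vert X\Vert$ was recently determined by Fang \cite{Fang} and Meller \cite{Mel}.

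For centered sub-exponential entries, Dai, Su and Wang \cite{DSW} obtained an exponential tail bound above the level
\[
C\Big(\max_i\Vert X_{ii}\Vert_{\psi_1}\log n+\max_{i\ne j}\Vert X_{ij}\Vert_{\psi_1}\sqrt n\Big).
\]
They asked for tail bounds that reflect the structure of the matrix, and for lower bounds on $\PP\{\Vert X\Vert>t\}$.

All the two-sided estimates above lose a constant factor in the level. Results without this loss are known under additional assumptions. These include matrices whose entries are small enough for a free model to apply \cite{BBvH}, Erd\H{o}s--R\'enyi type matrices \cite{ADK,TY}, and random signings of regular graphs with few short cycles \cite{MOP}. We give a comparison that loses only a factor $1+\eps$ and holds for every structure, provided the signs of the entries are random.

The longest row cannot serve this purpose, since it misses a factor $2$ already for Wigner matrices. We use instead the longest row of a power. For a symmetric matrix $X$ and an integer $\ell\ge1$, put
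\[
M_\ell=M_\ell(X)=\max_k|X^\ell e_k|^{1/\ell},\qquad M_\ell^*=\max_{U\subset\{1,\dots,n\}}M_\ell(X_U),
\]
where $X_U$ is obtained by setting the entries outside $U\times U$ equal to zero. Both quantities increase with $\ell$, by Jensen's inequality, and both equal $\max_k|Xe_k|$ when $\ell=1$. They are local. Indeed, if $B(k,\ell)$ is the ball of radius $\ell$ around $k$ in the graph of nonzero entries, then
\begin{equation}\label{balls}
M_\ell\le M_\ell^*\le\max_k\Vert X_{B(k,\ell)}\Vert\le\Vert X\Vert .
\end{equation}
The moment method rests on the bound $\Vert X\Vert\le n^{1/(2\ell)}M_\ell$, which requires $\ell$ of order $\log n$. For deterministic matrices this bound cannot be improved.

Call $X$ \emph{sign-invariant} if $X_{ii}=A_{ii}$ and $X_{ij}=X_{ji}=\xi_{ij}A_{ij}$ for $i<j$. Here $A$ is any real symmetric random matrix, and the $\xi_{ij}$ are independent uniform signs, independent of $A$. Every symmetric matrix with independent, symmetrically distributed entries has such a representation in law.

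\begin{mytheo}\label{main1}
For every $\eps\in(0,1)$ there is $\ell_0(\eps)$ such that, for every sign-invariant $n\times n$ matrix $X$, all $\ell\ge\ell_0(\eps)$ and all $t>0$,
\[
\PP\{\Vert X\Vert>(1+\eps)t,\ M_\ell\le t\}\le\eps\,\PP\{M_\ell>t\}+n\exp\big(-e^{\eps\ell/10}\big).
\]
\end{mytheo}

For large $n$, a power of order $\eps^{-1}\log\log n$ is therefore enough. This order is optimal for random signs; see Section 5.

For Gaussian and exponential entries the dimension disappears. Call a symmetric matrix $X$ a \emph{Gaussian mixture} if $X_{ij}=B_{ij}g_{ij}$ for $i\le j$, where $(B_{ij})$ is any nonnegative random array independent of $(g_{ij})$. This covers independent Gaussian, two-sided exponential, Student and symmetric stable entries with arbitrary scales. It also covers the densities proportional to $e^{-|x|^\alpha}$, $0<\alpha\le2$; see \cite{ENT}.

\begin{mytheo}\label{main2}
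For every $\eps\in(0,1)$ there is $\ell_0(\eps)$ such that, for every Gaussian mixture $X$ of any size $n$, all $\ell\ge\ell_0(\eps)$ and all $t>0$,
\begin{equation}\label{free}
\PP\{\Vert X\Vert>(1+\eps)t,\ M^*_\ell\le t\}\le\eps\,\PP\{M^*_\ell>t\}.
\end{equation}
Moreover, with $B=\max_{i\le j}B_{ij}$,
\begin{equation}\label{hom}
\PP\{\Vert X\Vert>(1+\eps)t,\ M_\ell\le t\}\le\eps\,\PP\{M_\ell>t\}+n\,\E\exp\Big(-\frac{t^2}{\eps B^2}\Big).
\end{equation}
\end{mytheo}

In particular, every Gaussian mixture satisfies the matching tail bounds
\begin{equation}\label{twosided}
\PP\{M_\ell^*>t\}\le\PP\{\Vert X\Vert>t\}\le(1+\eps)\,\PP\Big\{M_\ell^*>\frac t{1+\eps}\Big\}
\end{equation}
with $\ell$ depending only on $\eps$. Both constants in \eqref{lvhy} have been replaced by $1+\eps$.

The proofs show that an eigenvalue outside the bulk must be visible from some coordinate vector. Conjugation by a diagonal sign matrix preserves the law of $X$. Because of this symmetry, a vector-valued polynomial in the signs splits into pieces, each of which loses one degree when a suitable row is deleted. If no coordinate sees the outliers, then deleting a row hardly moves their eigenspace. By induction, that eigenspace is almost orthogonal to all polynomials of low degree. On the other hand, a smooth spectral cutoff onto such outliers has small total influence, so it is close to a polynomial of low degree. In the Gaussian case we add a second step: a weakly visible outlier can be made strongly visible by a deviation of one row, and isoperimetry pays for this deviation.

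Letting $X$ act on polynomials of bounded degree is also the starting point of \cite{Fang,Mel}, where it yields moment bounds up to constants. The Gaussian computations below use the standard creation and annihilation operators, and the free edge from \cite{BBvH}.

Section 2 collects the lemmas. Section 3 treats random signs and proves Theorem \ref{main1}. Theorem \ref{main2} is proved in Section 4. Section 5 gives consequences, examples and limitations.

\section{Basic Lemmas}

We write $\Vert\cdot\Vert_{\HS}$ for the Hilbert--Schmidt norm, and $\Vert\psi\Vert_2=(\E|\psi|^2)^{1/2}$ for a random vector $\psi$. Let $Q_s(X)=\one_{(s,\infty)}(X)$, and let $X^{(k)}$ be $X$ with row and column $k$ set to zero. Our Fourier convention is $f(y)=\int e^{isy}\hat f(s)\,ds$. Markov's inequality gives
\begin{equation}\label{markov}
M_\ell(X)\le1\quad\Longrightarrow\quad|Q_s(X)e_k|\le s^{-\ell}\quad\text{for all $k$ and all $s>0$.}
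\end{equation}

Let $(y,u)$ and $(z,v)$ run over orthonormal systems of eigenpairs of symmetric matrices $X$ and $Y$. Since $(y-z)\langle u,v\rangle=\langle u,(X-Y)v\rangle$, we have
\begin{equation}\label{dd}
\Vert f(X)-f(Y)\Vert_{\HS}^2=\sum_{y\ne z}\Big(\frac{f(y)-f(z)}{y-z}\Big)^2\langle u,(X-Y)v\rangle^2 .
\end{equation}
So if $f$ is $L$-Lipschitz, then $X\mapsto f(X)$ is $L$-Lipschitz for $\Vert\cdot\Vert_{\HS}$. If in addition $f$ vanishes outside a set $J$, then
\begin{equation}\label{lip}
\Vert f(X)-f(Y)\Vert_{\HS}^2\le L^2\big(\Vert\one_J(X)(X-Y)\Vert_{\HS}^2+\Vert(X-Y)\one_J(Y)\Vert_{\HS}^2\big).
\end{equation}

The first lemma says that a row which does not see the outliers can be deleted.

\begin{mylem}\label{delete}
Let $X$ be symmetric and $1\le s\le2$. Suppose that $|Xe_k|\le3$ and $\alpha:=|Q_s(X)e_k|\le1/2$. Put $X'=X^{(k)}$.
\begin{enumerate}
\item For $0<\gamma\le1$,
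\[
\Vert(I-Q_s(X))Q_{s+\gamma}(X')\Vert\le\frac{12\alpha}\gamma,\qquad
\Vert(I-Q_s(X'))Q_{s+\gamma}(X)\Vert\le\frac{4\alpha}\gamma .
\]
\item If $f$ is $L$-Lipschitz, $|f|\le1$, and $f=0$ outside $(s,R]$, then
\[
|f(X')Xe_k|\le2(R+3)\alpha,\qquad\Vert f(X)-f(X')\Vert\le3L(R+3)\alpha .
\]
\end{enumerate}
\end{mylem}

\begin{proof}
Put $x=Xe_k-X_{kk}e_k$, $Q=Q_s(X)$ and $P=I-Q$. Let $X'v=\lambda v$ with $\lambda>s$. Then $v_k=0$ and $(\lambda-X)v=-\langle x,v\rangle e_k$. The matrix $\lambda-X$ is positive definite on the range of $P$, so
\[
Pv=-\langle x,v\rangle(\lambda-X)^{-1}Pe_k,\qquad
\langle v,Qe_k\rangle=\langle x,v\rangle\langle Pe_k,(\lambda-X)^{-1}Pe_k\rangle .
\]
By Cauchy--Schwarz, the last factor is at least
\[
\frac{|Pe_k|^4}{\langle Pe_k,(\lambda-X)e_k\rangle}\ge\frac1{2(\lambda+3)}.
\]
Hence
\begin{equation}\label{xv}
|\langle x,v\rangle|\le2(\lambda+3)|\langle v,Qe_k\rangle|.
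\end{equation}
If $\lambda>s+\gamma$, this gives $|Pv|\le|\langle x,v\rangle|/(\lambda-s)\le12\gamma^{-1}|\langle v,Qe_k\rangle|$. Summing the squares over orthonormal eigenvectors proves the first bound in (1).

Next let $Xu=\lambda u$ with $\lambda>s+\gamma$. Then $(\lambda-X')(u-u_ke_k)=u_kx$, so $|(I-Q_s(X'))u|\le(1+3/\gamma)|u_k|$. Summing the squares proves the second bound.

For (2), let $J=(s,R]$. We have $\one_J(X')e_k=0$, and \eqref{xv} gives $|\one_J(X')x|\le2(R+3)\alpha$. This proves the first bound. Since $X-X'=(Xe_k)e_k^{T}+e_kx^{T}$, the two norms on the right of \eqref{lip} are at most $(R+3)\alpha$ and $2(R+3)\alpha$. This proves the second.
\end{proof}

\begin{mylem}\label{second}
Let $Z\ge0$ be square integrable with $\Var Z\le K\,\E Z$, and let $\PP(G)=1-p$. Then
\[
(1-p)\E Z\le2\E[Z\one_G]+Kp.
\]
\end{mylem}

\begin{proof}
By Cauchy--Schwarz applied to the covariance of $Z$ and $\one_G$,
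\[
(1-p)\E Z-\E[Z\one_G]\le\sqrt{p(1-p)K\E Z}\le\tfrac12(1-p)\E Z+\tfrac12Kp.\qedhere
\]
\end{proof}

A \emph{normalized sign matrix} is a sign-invariant matrix for which $A$ is deterministic and $\max_k|Ae_k|\le1$. For $e=\{i,j\}$ with $i\ne j$, let $X^e$ be the matrix obtained by flipping $\xi_{ij}$. For a scalar- or matrix-valued function $\Psi=\sum_S\xi_S\Psi_S$ of the signs, where $\xi_S=\prod_{e\in S}\xi_e$, the total influence is
\[
\mathcal E(\Psi)=\sum_S|S|\,\Vert\Psi_S\Vert_{\HS}^2=\frac14\sum_e\E\Vert\Psi(X)-\Psi(X^e)\Vert_{\HS}^2 .
\]
In the scalar case, $\Var\Psi\le\mathcal E(\Psi)$.

\begin{mylem}\label{selfbound}
Let $X$ be a normalized sign matrix, let $\delta\ge0$, and let $q$ be a smooth real function whose first four derivatives are integrable. Then
\[
F=\sum_k(|q(X)e_k|-\delta)_+^2
\]
satisfies $\Var F\le C(q)\,\E F$.
\end{mylem}

\begin{proof}
Fix the signs, and put $\Delta_e=X^e-X$, $U_s=e^{isX}$ and $V_s^e=e^{isX^e}$. Two applications of Duhamel's formula give
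\[
V^e_s-U_s=i\int_0^sU_r\Delta_eU_{s-r}\,dr-\int_0^s\!\int_0^{s-r}U_r\,\Delta_eV^e_{s-r-r'}\Delta_e\,U_{r'}\,dr'dr .
\]
For $e=\{i,j\}$ and any unitary $V^e$, the matrix $\Delta_eV^e\Delta_e$ is supported on $\{i,j\}^2$, and its entries are bounded by $4A_{ij}^2$. Since $\sum_jA_{ij}^2\le1$, every complex matrix $W$ satisfies
\[
\sum_e|\Tr W\Delta_e|^2\le8\Vert W\Vert_{\HS}^2,\qquad
\sum_e|\Tr W\Delta_eV^e\Delta_e|^2\le64\Vert W\Vert_{\HS}^2 .
\]
The unitaries $U_r$ do not depend on $e$. Minkowski's inequality therefore yields
\[
\Big(\sum_e|\Tr W(V_s^e-U_s)|^2\Big)^{1/2}\le(3|s|+4s^2)\Vert W\Vert_{\HS}.
\]
Now $q(X^e)-q(X)=\int(is)^{-1}(V_s^e-U_s)\widehat{q'}(s)\,ds$ and $|\widehat{q'}(s)|\le C(q)(1+|s|)^{-3}$. Hence
\[
\sum_e|\Tr W(q(X)-q(X^e))|^2\le C(q)\Vert W\Vert_{\HS}^2 .
\]
The variable $F$ is a convex function of the matrix $q(X)$, and its gradient has squared norm $4F$. Taking $W$ to be the transpose of this gradient, we get $\sum_e(F(X)-F(X^e))_+^2\le4C(q)F$. Finally,
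\[
\Var F\le\mathcal E(F)=\frac12\sum_e\E(F(X)-F(X^e))_+^2.\qedhere
\]
\end{proof}

In the rest of this section $X_{ij}=b_{ij}g_{ij}$, with deterministic $0\le b_{ij}\le b$. The map $g\mapsto X$ is $\sqrt2\,b$-Lipschitz for $\Vert\cdot\Vert_{\HS}$. We use the Poincar\'e inequality $\Var Z\le\E|\nabla Z|^2$ and Gaussian isoperimetry; see \cite[Chapters 3 and 10]{BLM}. Let $\bar\Phi$ be the standard normal tail function. Isoperimetry says that if $Z$ is $L$-Lipschitz and $\PP\{Z>r\}=\bar\Phi(a)$, then $\PP\{Z>r+Lu\}\le\bar\Phi(a+u)$ for $u\ge0$. Consequently, for $r>0$,
\begin{equation}\label{iso}
\PP\{Z>r\}\le\tfrac12\quad\Longrightarrow\quad\PP\{Z>2r\}\le e^{-r^2/(2L^2)}\,\PP\{Z>r\}.
\end{equation}

Write $\partial_{vu}=\partial_{uv}=\partial/\partial g_{uv}$, and put
\[
S=(b_{ij}^2),\qquad D_v=\operatorname{diag}(b_{v1},\dots,b_{vn}),\qquad\sigma^2=\max_i\sum_jb_{ij}^2 .
\]
Define
\[
\rho=\max\Big\{2\sum_v\sqrt{\pi_v(S\pi)_v}:\ \pi_v\ge0,\ \sum_v\pi_v=1\Big\}\le2\sigma .
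\]
This is the expression in \cite{BBvH} for the norm of the free model. We do not need that interpretation.

\begin{mylem}\label{fock}
Let $\psi$ be a smooth $\mathbb R^n$-valued function of $g$ which, together with its derivatives, grows at most polynomially. Then
\begin{equation}\label{fockineq}
|\E\langle\psi,X\psi\rangle|\le\rho\Vert\psi\Vert_2^2+2\Vert\psi\Vert_2\Big(\sum_{v,u}\Vert D_v\partial_{vu}\psi\Vert_2^2\Big)^{1/2}.
\end{equation}
Moreover, for all $k$ and $N$,
\begin{equation}\label{moment}
\Vert X^Ne_k\Vert_2\le(\rho+3b\sqrt N)^N .
\end{equation}
\end{mylem}

\begin{proof}
The adjoint of $\partial_{vu}$ is $\partial_{vu}^*=g_{vu}-\partial_{vu}$. Hence
\[
\E\langle\psi,X\psi\rangle=2\sum_v\E\psi_v\zeta_v,\qquad\zeta_v=\sum_ub_{vu}\partial_{vu}^*\psi_u .
\]
Put $\pi_u=\E\psi_u^2$. Gaussian integration by parts gives
\[
\E\zeta_v^2=(S\pi)_v+\sum_{u,w}\E\big[(b_{vu}\partial_{vw}\psi_u)(b_{vw}\partial_{vu}\psi_w)\big]\le(S\pi)_v+\sum_u\Vert D_v\partial_{vu}\psi\Vert_2^2 .
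\]
Now \eqref{fockineq} follows from Cauchy--Schwarz.

If $\psi$ is a polynomial of degree at most $N$, its Hermite expansion gives $\sum_{v,u}\Vert\partial_{vu}\psi\Vert_2^2\le2N\Vert\psi\Vert_2^2$. So multiplication by $X$, compressed to these polynomials, has norm at most $\rho+3b\sqrt N$. The $N$th power of this compression sends $e_k$ to $X^Ne_k$.
\end{proof}

The last lemma shows that $\rho$ is detected by moments of bounded order.

\begin{mylem}\label{tree}
For integers $L\ge3$ and $r\ge1$,
\[
\max_v\E(X^{2r})_{vv}\ge\frac1{2L^2}\big((1-2/L)\rho\big)^{2r}.
\]
\end{mylem}

\begin{proof}
By continuity we may assume that all $b_{ij}>0$. Consider the forest of index sequences $(v_0,\dots,v_i)$, in which $(v_0,\dots,v_i)$ is joined to $(v_0,\dots,v_{i-1})$ with weight $b_{v_{i-1}v_i}$. Let $T_j$ be its adjacency matrix restricted to $i\le j$, and let $\rho_j=\Vert T_j\Vert$. Then $0=\rho_0\le\rho_1\le\cdots$.

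Let $\pi$ attain the maximum defining $\rho$, and put $m_u=(\pi_u/(S\pi)_u)^{1/2}$. Define
\[
w(v_0,\dots,v_i)=\sqrt{\pi_{v_0}}\prod_{a=1}^ib_{v_{a-1}v_a}m_{v_a},\qquad 0\le i\le L .
\]
At each depth, the sum of $w^2$ over the sequences ending in $u$ is $\pi_u$. Thus $|w|^2=L+1$ and $\langle w,T_Lw\rangle=L\rho$, so $\rho_L\ge(1-1/L)\rho$.

Let $j\le L$ be the largest index with $\rho_j-\rho_{j-1}\ge\rho_L/L^2$. Then $\rho_j\ge(1-1/L)\rho_L\ge(1-2/L)\rho$. Take a unit top eigenvector of $T_j$ supported on a single tree, and let $\alpha$ be its value at the root $v$. Deleting this root leaves a copy of $T_{j-1}$. Hence $\rho_j\le\rho_{j-1}+2\rho_j\alpha^2$, which gives $\alpha^2\ge1/(2L^2)$ and $(T_j^{2r})_{vv}\ge\rho_j^{2r}/(2L^2)$.

A closed walk from the root determines an index sequence together with a pairing of its steps, and is determined by them. Its weight is the corresponding term in Wick's formula for $\E(X^{2r})_{vv}$. All terms of that formula are nonnegative, so $\E(X^{2r})_{vv}\ge(T_j^{2r})_{vv}$.
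\end{proof}

\section{Matrices with Random Signs}

Let $\mathcal G(s,\delta)$ be the set of symmetric matrices with $\max_k|Q_s(X)e_k|\le\delta$. The next lemma is the main step of the paper.

\begin{mylem}\label{key}
Let $X$ be a normalized sign matrix. Let $m\ge0$ be an integer, and let $\delta>0$, $0<\gamma\le1$, $s\ge1$ and $s+2m\gamma\le2$. If $\psi$ is an $\mathbb R^n$-valued polynomial in the signs of degree less than $m$, then
\[
\big\Vert\one_{\{X\in\mathcal G(s,\delta)\}}Q_{s+2m\gamma}(X)\psi\big\Vert_2\le(17/\gamma)^m\,\delta\,\Vert\psi\Vert_2 .
\]
\end{mylem}

\begin{proof}
We use induction on $m$, for all normalized sign matrices at once. For $m=0$ we have $\psi=0$. Let $m\ge1$ and $r=s+2m\gamma$. We may assume $\delta\le1/2$, since otherwise the bound is trivial.

Let $R_k=I-2e_ke_k^T$, and let $\xi^k$ be obtained from $\xi$ by flipping every sign in row $k$. Then $X(\xi^k)=R_kX(\xi)R_k$. Define
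\[
(\mathcal U_k\psi)(\xi)=R_k\psi(\xi^k).
\]
The operators $\mathcal U_k$ are commuting orthogonal involutions. They preserve degree, and they commute with multiplication by $\one_{\{X\in\mathcal G(s,\delta)\}}Q_r(X)$. By orthogonality, it is enough to treat a common eigenvector $\psi$.

Flipping every row once restores all the signs, so $\mathcal U_1\cdots\mathcal U_n=-I$. Therefore $\mathcal U_k\psi=-\psi$ for some $k$. For $j\ne k$, this says that $\psi_j$ is odd in the signs of row $k$. Hence
\begin{equation}\label{drop}
\psi-\psi_ke_k=\sum_{S\ne\emptyset}\xi_S\,\psi^S .
\end{equation}
Here $S$ runs over sets of pairs containing $k$. Each $\psi^S$ is a polynomial of degree less than $m-1$ in the signs outside row $k$.

Put $X'=X^{(k)}$, and suppose that $X\in\mathcal G(s,\delta)$. The first bound in Lemma \ref{delete}(1) gives
\[
X'\in\mathcal G':=\mathcal G(s+\gamma,13\delta/\gamma).
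\]
The second bound, used at level $r-\gamma$, gives
\[
|Q_r(X)\psi|\le|Q_{r-\gamma}(X')\psi|+(4\delta/\gamma)|\psi| .
\]
The matrix $X'$ does not depend on row $k$, and $Q_{r-\gamma}(X')e_k=0$. Also $r-\gamma=(s+\gamma)+2(m-1)\gamma$. So \eqref{drop} and the induction hypothesis yield
\begin{align*}
\big\Vert\one_{\{X'\in\mathcal G'\}}Q_{r-\gamma}(X')\psi\big\Vert_2^2
&=\sum_S\big\Vert\one_{\{X'\in\mathcal G'\}}Q_{r-\gamma}(X')\psi^S\big\Vert_2^2\\
&\le\big((17/\gamma)^{m-1}\,13\delta/\gamma\big)^2\Vert\psi\Vert_2^2 .
\end{align*}
The triangle inequality completes the induction.
\end{proof}

\begin{mylem}\label{influence}
Let $0<\tau\le1/4$ and $\eta>0$. There is $\ell(\tau,\eta)$ such that the following hold for all $\ell\ge\ell(\tau,\eta)$.
\begin{enumerate}
\item If $X$ is a normalized sign matrix and $h=0$ on $(-\infty,1+2\tau]$, then
\[
\E\big[\one_{\{M_\ell\le1\}}\Tr h(X)^2\big]\le\eta\big(\E\Tr h(X)^2+\mathcal E(h(X))\big).
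\]
\item If $X$ is any sign-invariant matrix, then
\[
\PP\{\lambda_{\max}(X)>1+8\tau,\ M_\ell\le1\}\le\eta\,\E\Tr Q_{1+7\tau}(X).
\]
\end{enumerate}
\end{mylem}

\begin{proof}
(1) Take $m=\lceil2/\eta\rceil$, $\gamma=\tau/(2m)$, $s=1+\tau$ and $\delta=s^{-\ell}$. By \eqref{markov}, $M_\ell\le1$ implies $X\in\mathcal G(s,\delta)$. Also $h(X)=Q_{1+2\tau}(X)h(X)$.

The part of $h(X)$ of degree at least $m$ has expected squared Hilbert--Schmidt norm at most $\mathcal E(h(X))/m$. Apply Lemma \ref{key} to each column of the remaining part. The left side of (1) is then at most
\[
2(17/\gamma)^{2m}\delta^2\,\E\Tr h(X)^2+\frac2m\mathcal E(h(X)).
\]
This proves (1) for large $\ell$.

(2) Condition on $A$. If a row of $A$ has length greater than $1$, the event is empty. Otherwise $X$ is a normalized sign matrix. Take $h(y)=\min\{1,(y-1-7\tau)_+/\tau\}$ and $Q=Q_{1+7\tau}(X)$. By \eqref{lip} and the exchangeability of $(X,X^e)$,
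\[
\mathcal E(h(X))\le\frac2{\tau^2}\sum_{i<j}A_{ij}^2\,\E(Q_{ii}+Q_{jj})\le\frac2{\tau^2}\E\Tr Q .
\]
Now apply (1) with $\eta/(1+2\tau^{-2})$ in place of $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
By scaling and conditioning on $A$, we may assume that $t=1$ and that $X$ is a normalized sign matrix. Let $G=\{M_\ell\le1\}$ and $p=\PP(G^c)$. If $\PP(G)\le\eps/2$, then $\PP(G)\le\eps p$ and there is nothing to prove. So assume $\PP(G)>\eps/2$. Below, $C$ depends only on $\eps$.

Put $\tau=\eps/4$ and $\delta=(1+\tau)^{-\ell}$. Fix a smooth nondecreasing function $q$ with $q=0$ below $1+\tau$ and $q=1$ above $1+2\tau$. Define
\[
h(y)=\exp\Big(-\frac\tau{y-1-3\tau}\Big)\quad\text{for }y>1+3\tau,\qquad h(y)=0\quad\text{otherwise}.
\]
Let
\[
H=\Tr h(X)^2,\qquad F=\sum_k(|q(X)e_k|-\delta)_+^2 .
\]
By \eqref{markov}, $F=0$ on $G$. Lemmas \ref{selfbound} and \ref{second} apply to both $F$ and $H$, and give
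\begin{equation}\label{FH}
\E F\le Cp,\qquad\E H\le C\big(\E[H\one_G]+p\big).
\end{equation}

We next bound the influence of $h(X)$. Put $\bar h(y)=\sup_{z\le y}h'(z)\le C$. With $w=\tau/(y-1-3\tau)$ we have $h=e^{-w}$ and $h'=w^2e^{-w}/\tau$. Treating $w\le\delta^{-1/2}$ and $w>\delta^{-1/2}$ separately, we get
\begin{equation}\label{hbar}
\delta^2\bar h(y)^2\le C\big(h(y)^2+\exp(-\delta^{-1/2})\big).
\end{equation}
For $y>z$, treating $z\le1+2\tau$ and $z>1+2\tau$ separately, we get
\[
\Big(\frac{h(y)-h(z)}{y-z}\Big)^2\le\tau^{-2}h(y)^2+\bar h(y)^2q(z)^2 .
\]
Use \eqref{dd} with $Y=X^e$, where $e=\{i,j\}$. By exchangeability, the terms with $y>z$ give half of the expectation. Moreover,
\[
\langle u,(X-X^e)v\rangle^2\le8A_{ij}^2(u_i^2v_j^2+u_j^2v_i^2).
\]
It follows that
\[
\mathcal E(h(X))\le4\sum_{i\ne j}A_{ij}^2\,\E\Big[\tau^{-2}|h(X)e_i|^2+|\bar h(X)e_i|^2\,|q(X^{\{i,j\}})e_j|^2\Big].
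\]
Apply $a^2\le2\delta^2+2(a-\delta)_+^2$ to the last factor. Since $X^e$ has the law of $X$, \eqref{hbar} gives
\[
\mathcal E(h(X))\le C(\E H+\E F+\zeta),\qquad\zeta=n\exp(-\delta^{-1/2}).
\]

Combine this with Lemma \ref{influence}(1) and \eqref{FH}. For $\ell\ge\ell(\tau,\eta)$,
\[
\E[H\one_G]\le C\eta\big(\E[H\one_G]+p+\zeta\big).
\]
For a sufficiently small $\eta=\eta(\eps)$, we obtain $\E[H\one_G]\le\frac12e^{-2}\eps(p+\zeta)$. If $\lambda_{\max}(X)>1+\eps$, then $H\ge e^{-2}$. Hence
\[
\PP\{\lambda_{\max}(X)>1+\eps,\ M_\ell\le1\}\le\tfrac12\eps(p+\zeta).
\]
The same bound holds for $-X$. Finally, $\delta^{-1/2}=(1+\eps/4)^{\ell/2}\ge e^{\eps\ell/10}$.
\end{proof}

\section{Gaussian Mixtures}

In view of Lemma \ref{influence}(2), we only need to bound the expected number of outliers. We first count the outliers seen from a given set of coordinates. Then we remove the rows in decreasing order of their largest variance.

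Fix $\eps\in(0,1)$ and put $\tau=\eps/8$. All constants in this section depend only on $\eps$. Let $X_{ij}=b_{ij}g_{ij}$ with deterministic coefficients, and suppose that
\begin{equation}\label{assume}
p:=\PP\{M_\ell(X)>1\}\le1-\eps/2 .
\end{equation}
For every $k$,
\[
\frac\eps2\le\PP\{|Xe_k|\le1\}\le e\,\E e^{-|Xe_k|^2}\le e\Big(1+2\sum_jb_{kj}^2\Big)^{-1/2}.
\]
Hence $\sigma\le4/\eps$. Let $b\in(0,8/\eps]$ be any upper bound for the $b_{ij}$, and put
\[
\theta=\frac4{\eps b^2},\qquad R=\frac{76}\eps .
\]
For $N=\lceil\theta\rceil$ we have $\rho+3b\sqrt N\le R/2$. Writing $|X|=(X^2)^{1/2}$, we deduce from \eqref{moment} that
\begin{equation}\label{far}
\E\big(|X|\one_{(R,\infty)}(|X|)\big)_{kk}\le Re^{-\theta}.
\end{equation}
This also holds for every $X_U$ with $U$ deterministic.

\begin{myprop}\label{count}
There is $\ell_1(\eps)$ such that, if $\ell\ge\ell_1(\eps)$ and \eqref{assume} holds, then for every set $J$ of indices,
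\[
\sum_{k\in J}\E\big(XQ_{1+6\tau}(X)\big)_{kk}\le C\big(b^2p+|J|e^{-\theta}\big).
\]
\end{myprop}

\begin{proof}
Each summand is at most $\sigma$. We may therefore assume that $b$ is smaller than any given positive function of $\eps$.

\smallskip
\emph{Step 1: we have $\rho\le1+\tau$.} Fix $L\ge3$ and $r$ such that
\[
(1-2/L)^{-1}(4L^2)^{1/(2r)}\le1+\tau,
\]
and take $\ell_1\ge r$. Let $Y=(X^{2r})_{vv}$. Its gradient in $X$ has Hilbert--Schmidt norm at most
\[
\sum_{a=0}^{2r-1}|X^ae_v|\,|X^{2r-1-a}e_v|\le2r|X^{2r-1}e_v| .
\]
The Poincar\'e inequality and \eqref{moment} give $\Var Y\le Cb^2$. Since $\PP\{Y\le1\}\ge\eps/2$, we get $\E Y\le2$ for small $b$. Now apply Lemma \ref{tree}.

\smallskip
\emph{Step 2: a cutoff of approximate degree $O(b^{-2})$.} Fix a smooth function $0\le h_0\le1$ that is supported in $[1+4\tau,R+1-\tau]$ and equals $1$ on $[1+5\tau,R+\tau]$. Put $a=e/\tau$ and $j=\lceil\theta\rceil$. Consider the probability density
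\[
K(y)=c_j\Big(\frac{\sin ay}{ay}\Big)^{2j}.
\]
Integration over $|ay|\le j^{-1/2}$ shows that $c_j\le a\sqrt j$. Hence $\int_{|y|>\tau}K\le6e^{-2j}$. Put
\[
h=h_0*(K\one_{[-\tau,\tau]}),\qquad h_1=h_0*K .
\]
Then $h$ is supported in $[1+3\tau,R+1]$, and $h\ge1/2$ on $[1+6\tau,R]$. Also $|h-h_1|\le6e^{-\theta}$ and $|\hat h|,|\hat h_1|\le|\hat h_0|$. In particular, $h$ is $C$-Lipschitz.

The function $\hat h_1$ is supported in $[-2aj,2aj]$, so $|h_1^{(N)}|\le C(2aj)^N$ for all $N$. Let $P$ be the Taylor polynomial of $h_1$ at $0$ of degree $N-1$. Take $N=\lceil C_0/b^2\rceil$, with $C_0=C_0(\eps)$ large. By \eqref{moment},
\[
\Vert(h_1-P)(X)e_k\Vert_2\le C\Big(\frac{2eaj\,(2\sigma+3b\sqrt N)}N\Big)^N\le Ce^{-\theta}.
\]
So the part of $\psi^k:=h(X)e_k$ of Hermite degree at least $N$ has norm at most $Ce^{-\theta}$.

Let $e$ run over the pairs $u\le v$, and put $E_e=\partial_eX$. We have $\Vert\sum_eE_e^2\Vert=\sigma^2$. Hence $\sum_e|E_ew|^2\le\sigma^2|w|^2$ for every vector $w$, and $\Vert\sum_eE_eVE_e\Vert\le\sigma^2$ for every unitary $V$. For smooth compactly supported $f$, Duhamel's formula now gives
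\begin{align}
\Big(\sum_e|(\partial_ef(X))w|^2\Big)^{1/2}&\le\sigma|w|\int|s\hat f(s)|\,ds,\label{firstder}\\
\Big\Vert\sum_e\partial_e^2f(X)\Big\Vert&\le\sigma^2\int s^2|\hat f(s)|\,ds.\label{secondder}
\end{align}
The operator $\mathcal N=\sum_e(g_e\partial_e-\partial_e^2)$ multiplies each Hermite polynomial by its degree. Since $\sum_eg_e\partial_eh(X)=Xh'(X)$, \eqref{secondder} yields $|\mathcal N\psi^k|\le C$. Split the Hermite expansion at degree $N$, and use Cauchy--Schwarz on the upper part. This gives
\begin{equation}\label{degree}
\sum_{v,u}\Vert\partial_{vu}\psi^k\Vert_2^2\le2\E\langle\psi^k,\mathcal N\psi^k\rangle\le C_1b^{-2}\Vert\psi^k\Vert_2^2+Ce^{-\theta}.
\end{equation}
Fix $\kappa=\kappa(\eps)\in(0,1)$ such that $18\kappa^2C_1\le\tau^2/3$.

\smallskip
\emph{Step 3: few rows are coupled to the outliers.} Fix a smooth function $0\le f\le1$ that equals $1$ on $[1+3\tau,R+1]$ and vanishes outside $(1+2\tau,R+2)$. We claim that
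\begin{equation}\label{coupled}
\sum_v\PP(\mathcal C_v)\le Cp,\qquad\text{where }\mathcal C_v=\{\Vert D_vf(X)\Vert>3\kappa b\}.
\end{equation}
Put $C_2=3(1+\sup|f'|)(R+5)$ and $\beta=\kappa^2/(2C_2^2)$, and let
\[
\mathcal B_v=\{|Xe_v|>3\}\cup\{|Q_{1+2\tau}(X)e_v|>\beta\}.
\]

We first count the events $\mathcal B_v$. Let $q(y)=(|y|-1-\tau)_+$ and
\[
F=\sum_v\big(|q(X)e_v|-\tau\beta/2\big)_+^2 .
\]
On $\mathcal B_v$ we have $|q(X)e_v|\ge\tau\beta$. Since $q(y)\le(1+\tau)^{1-\ell}|y|^\ell$, we have $F=0$ on $\{M_\ell\le1\}$ once $\ell_1$ is large. The function $\sqrt F$ is $\sqrt2\,b$-Lipschitz in $g$, so $\Var F\le8b^2\E F$. By Lemma \ref{second},
\begin{equation}\label{Bv}
\sum_v\PP(\mathcal B_v)\le\frac{4\,\E F}{\tau^2\beta^2}\le Cp .
\end{equation}
Outside $\mathcal B_v$, Lemma \ref{delete}(2) gives
\begin{equation}\label{offB}
|f(X^{(v)})Xe_v|\le C_2\beta,\qquad\Vert f(X)-f(X^{(v)})\Vert\le C_2\beta\le\kappa .
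\end{equation}

Let $Z_v=\Vert f(X^{(v)})D_v\Vert$. Given $X^{(v)}$, the vector $f(X^{(v)})Xe_v$ is centered Gaussian, with standard deviation $Z_v$ in some unit direction. A standard Gaussian variable exceeds $x$ in absolute value with probability at least $c_0e^{-x^2}$, where $c_0$ is universal. The first bound in \eqref{offB} therefore implies
\begin{equation}\label{cost}
\PP(\mathcal B_v)\ge c_0\exp\Big(-\frac{\kappa^2}{4C_2^2b^2}\Big)\PP\{Z_v>\kappa b\}.
\end{equation}

We recover this exponential loss by isoperimetry. Apply \eqref{moment} to $X^{(v)}$ with exponent $N'=\lfloor\tau^2/(36b^2)\rfloor$. Deleting a row does not increase $\rho$, so Step 1 gives, for small $b$,
\[
\E Z_v^2\le\sum_ub_{vu}^2\Vert f(X^{(v)})e_u\Vert_2^2\le\sigma^2\Big(\frac{1+3\tau/2}{1+2\tau}\Big)^{2N'}\le\frac{\kappa^2b^2}2 .
\]
Thus $\PP\{Z_v>\kappa b\}\le1/2$. The function $Z_v$ is $C_2b^2$-Lipschitz in $g$. By \eqref{iso} and \eqref{cost},
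\[
\PP\{Z_v>2\kappa b\}\le\exp\Big(-\frac{\kappa^2}{2C_2^2b^2}\Big)\PP\{Z_v>\kappa b\}\le c_0^{-1}\PP(\mathcal B_v).
\]
The second bound in \eqref{offB} shows that $\mathcal C_v\subset\mathcal B_v\cup\{Z_v>2\kappa b\}$. So \eqref{coupled} follows from \eqref{Bv}.

\smallskip
\emph{Step 4: conclusion.} Let $\psi=\psi^k$. We have $\langle\psi,X\psi\rangle\ge(1+3\tau)|\psi|^2$. By Step 1 and \eqref{fockineq},
\[
\tau^2\Vert\psi\Vert_2^2\le\sum_{v,u}\Vert D_v\partial_{vu}\psi\Vert_2^2 .
\]
Differentiating $\psi=f(X)\psi$ gives
\[
\partial_{vu}\psi=f(X)\partial_{vu}\psi+(\partial_{vu}f(X))\psi .
\]
Using \eqref{firstder} for the second term, we obtain
\[
\tau^2\Vert\psi\Vert_2^2\le18\kappa^2b^2\sum_{v,u}\Vert\partial_{vu}\psi\Vert_2^2+2b^2\sum_{v,u}\E\big[\one_{\mathcal C_v}|\partial_{vu}\psi|^2\big]+Cb^2\Vert\psi\Vert_2^2 .
\]
By \eqref{degree}, the choice of $\kappa$ and the smallness of $b$, the multiples of $\Vert\psi\Vert_2^2$ on the right can be absorbed. Hence
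\[
\Vert\psi^k\Vert_2^2\le Cb^2\sum_{v,u}\E\big[\one_{\mathcal C_v}|\partial_{vu}\psi^k|^2\big]+Ce^{-\theta}.
\]
Since $h$ is $C$-Lipschitz, for every $v$ we have the pointwise bound
\[
\sum_{k,u}|\partial_{vu}\psi^k|^2=\sum_u\Vert\partial_{vu}h(X)\Vert_{\HS}^2\le C\sum_ub_{vu}^2\le C .
\]
Summing over $k\in J$ and using \eqref{coupled}, we get
\[
\sum_{k\in J}\Vert\psi^k\Vert_2^2\le C(b^2p+|J|e^{-\theta}).
\]
On $[1+6\tau,R]$ we have $y\le4Rh(y)^2$, and the spectrum above $R$ is covered by \eqref{far}. This proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Condition on $(B_{ij})$ and rescale. Then $t=1$, and $X_{ij}=b_{ij}g_{ij}$ with deterministic coefficients, which we may assume are not all zero. Let $\ell\ge\ell_1(\eps)$.

We begin with \eqref{hom}. If \eqref{assume} fails, then $\PP\{M_\ell\le1\}\le\eps p$ and we are done. Otherwise, apply Proposition \ref{count} with $J=\{1,\dots,n\}$ and $b=\max b_{ij}$. It gives
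\[
\E\Tr Q_{1+7\tau}(X)\le C(p+ne^{-\theta}).
\]
Now use Lemma \ref{influence}(2) with $\eta=\eps/(2C)$, for $X$ and for $-X$.

We turn to \eqref{free}. As before, we may assume $p^*:=\PP\{M_\ell^*>1\}\le1-\eps/2$. Then every $X_U$ satisfies \eqref{assume}, with $p\le p^*$. Put $b_k=\max_jb_{kj}$, and for $m\in\mathbb Z$ let
\[
U_m=\{k:b_k\le2^{-m}\},\qquad J_m=U_m\setminus U_{m+1},\qquad X_m=X_{U_m}.
\]
Then $X_m=X$ for small $m$ and $X_m=0$ for large $m$. If $J_m\ne\emptyset$, then $2^{-m}\le8/\eps$.

Fix such an $m$. Put $T=1+6\tau$ and $Q=Q_T(X_m)$. Let $P$ be the coordinate projection onto $J_m$, and let $Y=X_{J_m}$. Then $X_m-X_{m+1}=PX_m+X_mP-Y$. Every symmetric $W$ satisfies $\Tr(W-T)_+\ge\Tr Q(W-T)$, with equality for $W=X_m$. Therefore
\begin{align*}
\Tr(X_m-T)_+-\Tr(X_{m+1}-T)_+&\le2\Tr PX_mQ-\Tr QY\\
&\le(2+R)\sum_{k\in J_m}(X_mQ)_{kk}+\Tr|Y|\one_{(R,\infty)}(|Y|).
\end{align*}
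In the last line we used $-Y\preceq RP+|Y|\one_{(R,\infty)}(|Y|)$ and $Q\preceq X_mQ$.

Apply Proposition \ref{count} to $X_m$ and \eqref{far} to $Y$, with $b=2^{-m}$. For $k\in J_m$ we have $\theta\ge4^{m+1}\ge b_k^{-2}$. Summing over $m$ gives
\[
\E\Tr(X-T)_+\le Cp^*\sum_{2^{-m}\le8/\eps}4^{-m}+C\sum_{k:\,b_k>0}e^{-1/b_k^2}.
\]
The entries are independent, and $M_\ell^*\ge\max|X_{ij}|$. Hence
\[
\sum_{k:\,b_k>0}e^{-1/b_k^2}\le C\sum_{i\le j}\PP\{|X_{ij}|>1\}\le C\log\frac1{1-p^*}\le Cp^* .
\]
It follows that
\[
\E\Tr Q_{1+7\tau}(X)\le\tau^{-1}\E\Tr(X-T)_+\le Cp^*,
\]
where $C$ depends neither on $n$ nor on $\ell$. Since $M_\ell\le M_\ell^*$, Lemma \ref{influence}(2) with $\eta=\eps/(2C)$, applied to $X$ and $-X$, proves \eqref{free}.
\end{proof}

\section{Extensions and discussion}

\subsection{Consequences}
The tail bounds transfer to moments.

\begin{mycor}
Let $\eps\in(0,1)$, $p\ge1$ and $\ell\ge\ell_0(\eps)$.
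\begin{enumerate}
\item If $X$ is sign-invariant and $\ell\ge10\eps^{-1}\log\big(2p\log(en/\eps)\big)$, then
\[
(\E M_\ell^p)^{1/p}\le(\E\Vert X\Vert^p)^{1/p}\le(1+5\eps)(\E M_\ell^p)^{1/p}.
\]
\item If $X$ is a Gaussian mixture, then
\[
(\E(M^*_\ell)^p)^{1/p}\le(\E\Vert X\Vert^p)^{1/p}\le(1+\eps)^2(\E(M^*_\ell)^p)^{1/p}.
\]
\end{enumerate}
\end{mycor}

\begin{proof}
For (2), integrate \eqref{twosided}. For (1), condition on $A$. Then $M_1$ is deterministic, and $M_1\le M_\ell\le\Vert X\Vert\le\sqrt nM_1$. Integrating Theorem \ref{main1} over $t\le\sqrt nM_1$ gives
\[
(1+\eps)^{-p}\,\E\Vert X\Vert^p\le(1+\eps)\E M_\ell^p+n^{1+p/2}\exp(-e^{\eps\ell/10})M_1^p\le(1+2\eps)\E M_\ell^p .
\]
Now average over $A$.
\end{proof}

By \eqref{balls}, part (2) has a simple meaning for graphs. Put independent centered Gaussian or two-sided exponential weights, with any scales, on any finite graph. Then
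\[
\E\Vert X\Vert\le(1+\eps)^2\,\E\max_k\Vert X_{B(k,\ell_0(\eps))}\Vert .
\]
The radius depends neither on the size of the graph nor on its degrees.

For independent two-sided exponential entries, the remainder in \eqref{hom} is explicit. Write $B_{ij}=b_{ij}\sqrt{2\eta_{ij}}$ with standard exponential variables $\eta_{ij}$, so that $\Vert X_{ij}\Vert_{\psi_1}=2b_{ij}$. Put $\sigma_1=\max\Vert X_{ij}\Vert_{\psi_1}$. Since $\E e^{-a/\eta_{ij}}\le2e^{-\sqrt a}$, we get, for $\ell\ge\ell_0(\eps)$,
\[
\PP\{\Vert X\Vert>(1+\eps)t\}\le(1+\eps)\PP\{M_\ell>t\}+2n^3\exp\Big(-\frac t{\sqrt\eps\,\sigma_1}\Big).
\]

Next let $X$ be a uniformly random signing of a graph with maximum degree $d\ge2$ and girth greater than $2\ell$, where $\ell\ge\ell_0(\eps)$. Counting closed walks in a tree gives $M_\ell\le2\sqrt{d-1}$. Hence
\[
\PP\{\Vert X\Vert>(1+\eps)2\sqrt{d-1}\}\le n\exp(-e^{\eps\ell/10}).
\]
For fixed $\eps$, a girth of order $\log\log n$ thus suffices. The related theorem of \cite{MOP} allows one cycle in each ball, but requires a radius much larger than $(\log\log n)^2$.

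Both main theorems also apply to a rectangular matrix $Y$ with entries of the corresponding type, through the symmetric matrix $\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$.

\subsection{Discussion}
The order $\eps^{-1}\log\log n$ in Theorem \ref{main1} is optimal, by the block example of \cite{Seg}. Let $X$ be block diagonal, with $2^{d^2}$ independent symmetric $d\times d$ blocks of random signs. Then $\log n\asymp d^2$. With probability at least $1-e^{-1}$ some block has only positive entries, and then $\Vert X\Vert=d$. However, $M_\ell\le d^{1-1/(2\ell)}$ always. So the bound $\Vert X\Vert\le(1+\eps)M_\ell$ on this event requires $\ell\ge(\log d)/(2\eps)$. The same estimate holds for $M_\ell^*$, so \eqref{free} does not extend to all symmetric sub-exponential laws.

Symmetry cannot be replaced by centering alone. Let the entries be independent, equal to $1$ with probability $1-n^{-3}$ and to $1-n^3$ otherwise. They are centered. With probability at least $1-1/n$ they all equal $1$, and then $\Vert X\Vert=n^{1/(2\ell)}M_\ell$. Our theorems make no claim about the asymmetric laws allowed in \cite{DSW}.

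Finally, the theorems reduce the tail of the norm to the tail of a local quantity, but they do not evaluate the latter in closed form. They give no information at levels where $\PP\{M_\ell\le t\}\le\eps/2$. We also do not know whether $M_\ell^*$ can be replaced by $M_\ell$ in \eqref{free}.

\begin{thebibliography}{99}

\bibitem{ADK} J. Alt, R. Ducatez and A. Knowles, Extremal eigenvalues of critical Erd\H{o}s--R\'enyi graphs, \emph{Ann. Probab.} 49 (2021), 1347--1401.

\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Matrix concentration inequalities and free probability, \emph{Invent. Math.} 234 (2023), 419--487.

\bibitem{BvH} A. S. Bandeira and R. van Handel, Sharp nonasymptotic bounds on the norm of random matrices with independent entries, \emph{Ann. Probab.} 44 (2016), 2479--2506.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

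\bibitem{DSW} G. Dai, Z. Su and H. Wang, Tail bounds on the spectral norm of sub-exponential random matrices, arXiv preprint, December 2022.

\bibitem{ENT} A. Eskenazis, P. Nayar and T. Tkocz, Gaussian mixtures: entropy and geometric inequalities, \emph{Ann. Probab.} 46 (2018), 2908--2945.

\bibitem{Fang} Y. Fang, Dimension-free spectral norm bound for weighted Rademacher matrices, preprint, 2026, as described in \cite{Mel}.

\bibitem{LvHY} R. Lata{\l}a, R. van Handel and P. Youssef, The dimension-free structure of nonhomogeneous random matrices, \emph{Invent. Math.} 214 (2018), 1031--1080.

\bibitem{Mel} R. Meller, Two-sided estimates for the spectral norm of matrices with independent entries, arXiv:2612.28522, 2026.

\bibitem{MOP} S. Mohanty, R. O'Donnell and P. Paredes, Explicit near-Ramanujan graphs of every degree, \emph{Proceedings of STOC 2020}, 510--523.

\bibitem{Seg} Y. Seginer, The expected norm of random matrices, \emph{Combin. Probab. Comput.} 9 (2000), 149--166.

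\bibitem{TY} K. Tikhomirov and P. Youssef, Outliers in spectrum of sparse Wigner matrices, \emph{Random Structures Algorithms} 58 (2021), 517--605.

\end{thebibliography}

\end{document}
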